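\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\MM}{\mathrm{MM}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE\textbf{Total Positivity of a Kernel Density Estimator\\
from the Triangle Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\normalsize
In this note we give a short, self-contained proof of a theorem of Zartash and
Robeva: the average of scaled standard Gaussians centered at the points of a
min-max closed set is {\em totally positive}. The shortest earlier proof that we
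know rests on the four functions theorem. Ours uses no correlation inequality
and no induction. We write the product of two values of the density as a
positive combination of products of hyperbolic cosines, after which total
positivity is the triangle inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we revisit a construction of density estimators with positively
dependent coordinates. Write $x\wedge y$ and $x\vee y$ for the coordinate-wise
minimum and maximum of $x,y\in\R^d$. A density $f$ is called {\em multivariate
totally positive of order 2} (MTP$_2$) when
$$
f(x)f(y)\quad\leq\quad f(x\vee y)f(x\wedge y)\qquad\mbox{for all }x,y\in\R^d.
$$

A Gaussian kernel density estimator need not have this property. Zartash and
Robeva~\cite{ZR} proposed to close the sample under $\wedge$ and $\vee$ before
smoothing it, and their main result (cf.\ Theorem~\ref{thm:main}) is that the
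resulting estimator $\hat f$ is always MTP$_2$.

We prove this by a direct computation. The product $\hat f(x)\hat f(y)$ is a sum
over pairs of centers. The pairs with a given minimum and maximum contribute
$$
\kappa\,\prod_j 2\cosh\frac{\langle x-y,\,z_j\rangle}{2h^2},
$$
where $h$ is the bandwidth, $\kappa>0$, and the vectors $z_j$ have nonnegative
entries (cf.\ Proposition~\ref{prop}). Passing from $(x,y)$ to
$(x\vee y,x\wedge y)$ leaves $\kappa$ unchanged and replaces each $x_i-y_i$ by
its absolute value, so no factor decreases.

\subsection{Related work}\label{sec:work}

The proof in~\cite{ZR} first reduces to points that differ in two coordinates,
by a criterion of Karlin and Rinott~\cite{KR}. It then splits a double integral
into seven regions to reach a condition on the vertices of a box, called
Constraint~A, and verifies this condition by an injection between sets of binary
strings.

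A shorter route is known. Convolution with a product of univariate log-concave
densities preserves the MTP$_2$ property~\cite[Proposition~3.7]{KR}. Madiman,
Melbourne and Roberto~\cite[Section~4]{MMR} reprove this and point out that it
answers the question on Gaussian convolution raised in~\cite{ZR}. With sums in
place of integrals, their argument is the simplest earlier proof of
Theorem~\ref{thm:main} that we know. One checks that the kernel $g$ satisfies
$$
g(x-u)\,g(y-v)\leq
g\big((x\vee y)-(u\vee v)\big)\,g\big((x\wedge y)-(u\wedge v)\big),
$$
and then passes to sums over the centers by the four functions theorem of
Ahlswede and Daykin~\cite{AD}. Alternatively, one applies the FKG
inequality~\cite{FKG} to the mixed derivatives of $\log\hat f$.

In both versions the difficulty lies in the quoted theorem. The standard proof
of the four functions theorem~\cite[Section~6.1]{AS} is an induction that sums
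out one coordinate at a time. Uniform weights do not survive this, so the
induction must treat arbitrary weights. In each step the cross terms cannot be
compared one by one, and are handled by a separate nonlinear lemma: for
nonnegative numbers, $a,b\leq c$ and $ab\leq cc'$ imply $a+b\leq c+c'$. Other
proofs use transport and entropy~\cite{GRST,MMR}. Our argument needs neither the
kernel inequality, nor the induction, nor the lemma. It is also less general,
since it exploits the uniform weights of the estimator
(cf.\ Remark~\ref{remark:weights}).

The ingredients that we do use are classical. Passing to the sum and difference
of two copies of a system is the method of duplicate variables;
see~\cite{Gin}. Proposition~\ref{prop} is a coordinate form of the fact that the
complemented elements of a distributive lattice form a Boolean
algebra~\cite{Bir}. Bj\"orner~\cite{Bjo} and Chan and Pak~\cite{CP} group pairs
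by their minimum and maximum, and use this fact, to prove refinements of the FKG
and four functions inequalities. A closely related grouping is the {\em folding}
of van den Berg and Gandolfi~\cite{BG}, which Gandolfi~\cite{Gan} iterates to
derive the FKG inequality from clusters of coordinates that move together.
Exchanging such clusters between two configurations also underlies cluster
swapping~\cite{She} and cell transfer~\cite{LP}.

What the present paper adds is the observation that, for the estimator, a single
grouping finishes the proof, because each group can be summed in closed form.

\subsection{Organization}

Section~\ref{sec:tpkde} recalls the estimator and states
Theorem~\ref{thm:main}. In Section~\ref{sec:conv} we state
Proposition~\ref{prop} and deduce the theorem from it, and in
Section~\ref{sec:prop_proof} we prove the proposition. These two sections
contain the whole proof and quote no outside result. Section~\ref{sec:extend}
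treats min-max closed sets of positive volume, and Section~\ref{sec:conclusion}
closes with a question.

\section{The Estimator of Zartash and Robeva (TPKDE)}\label{sec:tpkde}

Throughout, $d\geq1$ and $h>0$ are arbitrary, inequalities between vectors are
coordinate-wise, and
$$
N_d^h(w)=(2\pi h^2)^{-d/2}\exp\left(-\frac{\|w\|^2}{2h^2}\right)
$$
is the centered Gaussian density on $\R^d$ with covariance matrix $h^2I$.

\begin{definition}
A set $M\subseteq\R^d$ is {\em min-max closed} if $u\wedge v\in M$ and
$u\vee v\in M$ whenever $u,v\in M$. The {\em min-max closure} $\MM(X)$ of a set
$X$ is the intersection of all min-max closed sets that contain $X$.
\end{definition}

The product of the $d$ coordinate projections of $X$ is min-max closed, so
$\MM(X)$ is finite whenever $X$ is.

\begin{definition}
Let $X\subset\R^d$ be a finite nonempty sample, and put $M=\MM(X)$. The
{\em totally positive kernel density estimator} (TPKDE) is
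$$
\hat f(x)=\frac1{|M|}\sum_{u\in M}N_d^h(x-u).
$$
\end{definition}

Being an average of densities, $\hat f$ is a density. Our goal is the following
statement.

\begin{theorem}[{\cite[Theorem~4]{ZR}}]\label{thm:main}
For every sample $X$ and every bandwidth $h>0$, the density $\hat f$ is MTP$_2$.
\end{theorem}

\section{Convolutions over Min-Max Closed Sets}\label{sec:conv}

Let $M$ be min-max closed. Then $M\times M$ is the disjoint union of the classes
$$
P(p,q)=\{(u,v)\in M\times M:\ u\wedge v=p,\ u\vee v=q\},
\qquad p,q\in M,\quad p\leq q.
$$
The next proposition, proved in Section~\ref{sec:prop_proof}, describes these
classes.

\begin{proposition}\label{prop}
For each class $P(p,q)$ there are vectors $z_1,\ldots,z_k\geq0$ such that
$(u,v)\mapsto u-v$ is a bijection from $P(p,q)$ onto the $2^k$ distinct vectors
$\pm z_1\pm\cdots\pm z_k$.
\end{proposition}

When $p=q$ we have $k=0$; empty sums are $0$ and empty products are $1$.

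\begin{example}
Let $p=(0,0)$ and $q=(1,1)$. For $M=\{0,1\}^2$ the differences are
$\pm(1,0)\pm(0,1)$. For $M=\{(0,0),(1,0),(1,1)\}$ they are $\pm(1,1)$. The set
$\{(1,0),(0,1)\}$, which is not min-max closed, gives $\pm(1,-1)$ instead. This
vector has entries of both signs, and the corresponding mixture is indeed not
MTP$_2$~\cite[Counterexample~2]{ZR}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The product $|M|^2\hat f(x)\hat f(y)$ is the sum, over all classes, of
$$
W_{p,q}(x,y)=\sum_{(u,v)\in P(p,q)}N_d^h(x-u)\,N_d^h(y-v).
$$
By the parallelogram law,
$$
2\|x-u\|^2+2\|y-v\|^2
=\|x+y-u-v\|^2+\|x-y\|^2+\|u-v\|^2-2\langle x-y,\,u-v\rangle .
$$
On $P(p,q)$ we have $u+v=p+q$ and $\|u-v\|=\|q-p\|$, so only the last term
varies. Proposition~\ref{prop} therefore gives
\begin{equation}\label{eqn:cosh}
W_{p,q}(x,y)
=\kappa\sum_{(u,v)\in P(p,q)}\exp\frac{\langle x-y,\,u-v\rangle}{2h^2}
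=\kappa\prod_{j=1}^k2\cosh\frac{\langle x-y,\,z_j\rangle}{2h^2},
\end{equation}
where $\kappa>0$ depends on $x$ and $y$ only through $x+y$ and $\|x-y\|$.

Now replace $(x,y)$ by $(x\vee y,x\wedge y)$. This preserves $x+y$ and
$\|x-y\|$, and hence $\kappa$. Since $z_j\geq0$, the triangle inequality gives
$$
|\langle x-y,\,z_j\rangle|\ \leq\ \sum_{i=1}^d|x_i-y_i|\,(z_j)_i
\ =\ \langle (x\vee y)-(x\wedge y),\,z_j\rangle .
$$
As $\cosh t$ is positive and increases with $|t|$, we obtain
\begin{equation}\label{eqn:class}
W_{p,q}(x,y)\leq W_{p,q}(x\vee y,x\wedge y).
\end{equation}
Summing over the classes yields
$\hat f(x)\hat f(y)\leq\hat f(x\vee y)\hat f(x\wedge y)$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{sec:prop_proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $D=\{i:p_i<q_i\}$. A pair $(u,v)\in M\times M$ lies in $P(p,q)$ exactly when
there is a set $S\subseteq D$ with
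$$
(u_i,v_i)=(q_i,p_i)\ \text{ for } i\in S,
\qquad
(u_i,v_i)=(p_i,q_i)\ \text{ for } i\notin S.
$$
The pair and the set determine each other. Let $\mathcal A$ be the family of
sets that occur. The pair $(p,q)$ gives $\emptyset\in\mathcal A$. If $(u,v)$ and
$(u',v')$ give $S$ and $S'$, then
$$
(v,u)\ \text{ gives }\ D\setminus S,
\qquad
(u\vee u',\,v\wedge v')\ \text{ gives }\ S\cup S',
$$
and the last pair lies in $M\times M$ because $M$ is min-max closed.

Thus $\mathcal A$ is an algebra of subsets of the finite set $D$. Its minimal
nonempty members $B_1,\ldots,B_k$ therefore partition $D$, and $\mathcal A$
consists of their $2^k$ unions. (Indeed, $\mathcal A$ is closed under
intersection, so by minimality each of its members contains $B_j$ or is disjoint
from it. The member $D\setminus\bigcup_jB_j$ contains no $B_j$, so it is empty.)

Let $z_j\geq0$ agree with $q-p$ on $B_j$ and vanish elsewhere. The pair with set
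$S$ has
$$
u-v=\sum_{j:\,B_j\subseteq S}z_j-\sum_{j:\,B_j\not\subseteq S}z_j,
$$
so every choice of signs occurs exactly once. Different choices give different
vectors, since the $z_j$ are nonzero and have disjoint supports.
\end{proof}

\section{Extending Theorem~\ref{thm:main}}\label{sec:extend}

The results of~\cite{ZR} also cover uniform densities on infinite min-max closed
sets. Neither Proposition~\ref{prop} nor inequality~\eqref{eqn:class} used the
finiteness of $M$, so we only have to integrate over the classes.

\begin{theorem}\label{thm:volume}
Let $M\subseteq\R^d$ be a measurable min-max closed set with Lebesgue measure
$0<\lambda(M)<\infty$. Then the density
$f(x)=\lambda(M)^{-1}\int_MN_d^h(x-u)\,du$ is MTP$_2$.
\end{theorem}

\begin{proof}
Discard the null set of pairs $(u,v)\in\R^{2d}$ with $u_i=v_i$ for some $i$, and
divide the rest into $2^d$ regions according to the signs of the entries of
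$u-v$. On each region the map $(u,v)\mapsto(u\wedge v,u\vee v)$ is a fixed
permutation of the $2d$ coordinates. It is thus a measure-preserving bijection
onto $\Omega=\{(p,q):p_i<q_i\text{ for all }i\}$, and it sends points of
$M\times M$ into $M\times M$. Changing variables in each region and adding, we
get
$$
\lambda(M)^2f(x)f(y)=\int_{\Omega\cap(M\times M)}W_{p,q}(x,y)\,dp\,dq.
$$
Now apply~\eqref{eqn:class} under the integral.
\end{proof}

\begin{remark}\label{remark:weights}
Formula~\eqref{eqn:cosh} does not carry over to arbitrary MTP$_2$ weights on the
centers. A product of factors $\cosh\langle t,z_j\rangle$ with $z_j\geq0$ has
nonnegative Taylor coefficients in $t$. Following
McQuillan~\cite[proof of Theorem~8]{McQ}, consider the MTP$_2$ weight $\alpha$
on $\{0,1\}^4$ that equals $4$ at $\mathbf 1=(1,1,1,1)$, equals $2$ at the
points with three ones, and equals $1$ elsewhere. In the weighted class sum
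$$
\sum_{(u,v)\in P(\mathbf 0,\mathbf 1)}
\alpha(u)\alpha(v)\,e^{\langle t,\,u-v\rangle}
$$
the coefficient of $t_1t_2t_3t_4$ is $4-8+6-8+4=-2$. This sum is therefore not
even a positive combination of such products. For general weights we refer
to~\cite{KR,MMR}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the total positivity of the TPKDE from the
identity~\eqref{eqn:cosh} and the triangle inequality. Min-max closure supplies
independent signs on nonnegative vectors, and the Gaussian kernel turns the sum
over these signs into a product. In view of Remark~\ref{remark:weights}, it is
natural to ask how far this structure reaches.

\begin{question}
For which weights $\alpha$ on a finite min-max closed set is every class sum
$\sum_{(u,v)\in P(p,q)}\alpha(u)\alpha(v)e^{\langle t,\,u-v\rangle}$ a
nonnegative combination of products $\prod_j\cosh\langle t,z_j\rangle$ with all
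$z_j\geq0$?
\end{question}

\end{document}
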